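# A short existence proof for random games under independent normal mean-variance mixture chance constraints with bounded mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Nguyen, Lisser and Singh on Nash equilibria of games with linear joint chance constraints. The constraint rows are independent normal mean-variance mixtures, with mixing variables bounded away from zero and infinity. The strategy sets are compact and convex, the constraints are feasible, and the probability levels exceed an explicit threshold. Each expected payoff is continuous, and concave in the player's own strategy. Convexity of the feasible sets is obtained by completing a square in the second derivative of a function of one variable, without generalized concavity or Hessian matrices. The resulting threshold is strictly lower than the original one. An example shows that continuity must be required of the expected payoffs, and not only of the random payoffs.

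*Keywords:* Chance-constrained game, Normal mean-variance mixture, Eventual convexity, Nash equilibrium

*MSC:* 90C15, 90C25, 91A10

## 1. Introduction

The existence theorem of (Nash, 1950) concerns games with deterministic data. When the data are random, one may ask that a payoff be reached, or a system of constraints be met, with a prescribed probability. This leads to chance-constrained games (CCGs). Existence results are known for random payoffs (Singh et al., 2016), and for joint chance constraints with elliptical rows or mixtures of such rows (Peng et al., 2018, 2021; Nguyen et al., 2022). The case of independent normal mean-variance mixture rows with bounded mixing variables was treated by (Nguyen et al., 2024). The work in their theorem lies in proving that the feasible sets are convex at high probability levels.

Their proof follows the method of (Henrion and Strugarek, 2008), which was later generalized by (Laguel et al., 2022). It takes five lemmas and three thresholds. A Hessian computation shows that the standardized slack of each constraint is $(-2)$-concave. This is combined with the $3$-decreasing property of the normal density in an argument with four cases. For Gaussian rows, (Minoux and Zorgati, 2016) analysed the Hessian of the probability function itself. More recently, (Zhang and Lisser, 2025) studied best thresholds for local concavity by a geometric method, and treated bounded mixing variables by a radial decomposition. Separable constraints with generalized hyperbolic variables are considered in (Zhang and Lisser, 2026).

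In this paper, we prove the theorem of (Nguyen et al., 2024) from two short lemmas and the classical existence theorem for concave games. Along a line, the standardized slack $g$ and the norm $s$ of the decision vector satisfy two simple relations: $gs$ is affine and $s^2$ is quadratic. These relations bound the second derivative of a Gaussian probability by the negative of a square (Lemma 1). A single chain of inequalities then passes from Gaussian rows to mixtures (Lemma 2). One threshold replaces the three, and it is strictly lower than their maximum.

The plan of conditioning on the mixing variable, comparing its different values and averaging is taken from (Nguyen et al., 2024). The idea of differentiating the Gaussian probability directly is in (Minoux and Zorgati, 2016). We claim no priority for the statement of Lemma 1 or for its constant, which, as far as we recall, occurs in the work of these two authors. Our contribution is the short proof.

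Section 2 describes the game. Section 3 contains the proof, and Section 4 evaluates the threshold in a financial example. Section 5 concludes.

## 2. The Game Model and Basic Concepts

### 2.1. Game Model

Each player $i\in H=\{1,\dots,n\}$ has a non-empty, compact and convex strategy set $S^i\subset\mathbb R^{d_i}$, and $S=\prod_{i\in H}S^i$. The player is also given a random matrix $V^i$ with rows $V^{i,k}$, $k\in J^i=\{1,\dots,K_i\}$, a vector $D^i\in\mathbb R^{K_i}$ and a level $\alpha_i\in[0,1]$. The feasible set is

$$S^i_{\alpha_i}=\{x^i\in S^i:\ \mathbb P(V^ix^i\le D^i)\ge\alpha_i\}.$$

As in (Nguyen et al., 2024), these sets are assumed non-empty throughout. The payoff of player $i$ is the expectation $p_i(x)=\mathbb E[\pi_i(x,\zeta)]$ of a random payoff $\pi_i$, where $\zeta$ is a random vector. A profile $z\in\prod_i S^i_{\alpha_i}$ is a Nash equilibrium if $p_i(z)\ge p_i(x^i,z^{-i})$ for all $i\in H$ and all $x^i\in S^i_{\alpha_i}$.

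**Assumption 1.** For each $i\in H$, the function $p_i$ is real-valued and continuous on $S$, and concave in $x^i$.

These are exactly the properties of the payoffs used by (Nguyen et al., 2024). Their first assumption is worded in terms of $\pi_i$, and they quote (Peng et al., 2021) to pass to $p_i$. That step needs an extra condition, such as $\mathbb E\sup_{x\in S}|\pi_i(x,\zeta)|<\infty$. Remark 2 shows that their theorem is false under the literal wording, so we assume the required properties of $p_i$ directly.

### 2.2. Basic Concepts

We write $\|\cdot\|$ for the Euclidean norm, and $\Phi$ and $\varphi$ for the standard normal distribution function and density. The letter $Z$ denotes a standard Gaussian vector.

**Definition 1.** A random vector $V$ in $\mathbb R^d$ has the normal mean-variance mixture distribution $\mathrm{NMVM}(\mu,\gamma,\Sigma,W)$ if it is distributed as $\mu+W\gamma+\sqrt W\,AZ$. Here $\mu,\gamma\in\mathbb R^d$, the matrix $A$ is square with $AA^\top=\Sigma$ positive definite, and $W$ is a positive random variable independent of $Z$.

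The only result we quote is the following consequence of the Kakutani fixed-point theorem. It is also the last step in (Nguyen et al., 2024).

**Proposition 1** (Rosen, 1965, Theorem 1; see also Fan, 1966). *Consider a game with finitely many players whose strategy sets are non-empty, compact and convex subsets of Euclidean spaces. If each payoff is continuous in the strategy profile and concave in the player's own strategy, then the game has a Nash equilibrium.*

## 3. Existence of Nash Equilibrium

Consider a row $V\sim\mathrm{NMVM}(\mu,\gamma,\Sigma,W)$ with $W\in[a,b]$ almost surely, where $0<a\le b<\infty$. Let $\lambda$ be the smallest eigenvalue of $\Sigma$, and set

$$c=\frac{\|\gamma\|}{\sqrt\lambda},\qquad M=\frac{\|\mu\|}{\sqrt{\lambda a}}+c\sqrt b,\qquad \tau=\frac{M+\sqrt{M^2+8}}{2},\qquad q(t)=\frac{t\sqrt b+c(b-a)}{\sqrt a}.\tag{1}$$

Thus $\tau$ is the positive root of $\tau(\tau-M)=2$. Superscripts $i,k$ indicate that these quantities refer to the row $V^{i,k}$.

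**Assumption 2.** For each $i\in H$, the rows $V^{i,k}$, $k\in J^i$, are mutually independent and of the above form, and

$$\alpha_i\ \ge\ \bar\alpha_i:=\max_{k\in J^i}\Phi\big(q^{i,k}(\tau^{i,k})\big).$$

This is weaker than the corresponding hypothesis of (Nguyen et al., 2024). In our notation, they require

$$\alpha_i>\alpha_i^*:=\max_{k\in J^i}\ \max\Big\{\Phi\big(c^{i,k}\sqrt{b^{i,k}}\big),\ \Phi\big(q^{i,k}(4M^{i,k})\big),\ \Phi\big(q^{i,k}(\sqrt3)\big)\Big\}.$$

For each row, $T=\max(4M,\sqrt3)$ satisfies $T(T-M)\ge\frac34T^2\ge\frac94>2$, so $T>\tau$. Since $q$ is strictly increasing,

$$\bar\alpha_i<\alpha_i^*.\tag{2}$$

We begin with a Gaussian row.

**Lemma 1.** *Let $m\in\mathbb R^d$, $\delta\in\mathbb R$ and $\tau>0$ satisfy $\tau(\tau-\|m\|)\ge2$. Then $F(y)=\mathbb P\big((m+Z)^\top y\le\delta\big)$ is concave on the convex set $C=\{y:\ m^\top y+\tau\|y\|\le\delta\}$.*

*Proof.* Let $y=y_0+tv$, with $\|v\|=1$, run over a segment in $C\setminus\{0\}$. Primes denote derivatives in $t$. Put

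$$s=\|y\|,\qquad g=\frac{\delta-m^\top y}{s},\qquad u=s',\qquad h=sg'.$$

Then $F=\Phi(g)$, $g\ge\tau$ and $|u|\le1$. We show that $F''\le0$ at any given point. Replacing $v$ by $-v$ does not change $F''$, so we may assume that $0\le u\le1$ there.

Since $s^2$ is a monic quadratic in $t$, we have $ss''=1-u^2$. Since $gs$ is affine in $t$ with slope $-m^\top v$, differentiating it once and twice gives

$$h+gu=-m^\top v,\qquad s^2g''=-2hu-g(1-u^2).$$

The first relation yields

$$g(1-u)=g+m^\top v+h\ \ge\ \tau-\|m\|+h\ \ge\ \frac2g+h.\tag{3}$$

Now use the second relation in $F''=\varphi(g)\big(g''-g(g')^2\big)$. Applying $1-u^2\ge2u(1-u)$, then (3), and finally $u\ge u^2$, we get

$$-\frac{s^2F''}{\varphi(g)}=gh^2+2hu+g(1-u^2)\ \ge\ gh^2+4hu+\frac{4u}{g}\ \ge\ \frac{(gh+2u)^2}{g}\ \ge\ 0.$$

It remains to consider a segment in $C$ that contains $0$ and some $y\ne0$. Then $\delta\ge(\tau-\|m\|)\|y\|>0$, so $F$ is continuous at $0$, with $F(0)=1$. On this segment, $F$ is concave on each side of $0$ and maximal at $0$. Hence it is concave on the whole segment. $\square$

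Next, we average over the mixing variable.

**Lemma 2.** *Let $V$ be a row as in (1), and let $D\in\mathbb R$. Then $G(x)=\mathbb P(V^\top x\le D)$ is concave on a convex set that contains every $x$ with $G(x)\ge\Phi(q(\tau))$.*

*Proof.* We use the linear change of variable $y=A^\top x$. Put $\nu_w=A^{-1}(\mu+w\gamma)$. Since $A^{-1}$ has operator norm $1/\sqrt\lambda$, for all $w,w_0\in[a,b]$ we have

$$\|\nu_w\|\le M\sqrt w,\qquad \|\nu_w-\nu_{w_0}\|\le c(b-a).$$

Conditioning on $W$ gives $G(x)=\mathbb E[F_W(y)]$, where $F_w(y)=\mathbb P\big((\nu_w+\sqrt w\,Z)^\top y\le D\big)$. Apply Lemma 1 with $m=\nu_w/\sqrt w$ and $\delta=D/\sqrt w$. It shows that every $F_w$, and therefore $\mathbb E[F_W]$, is concave on the convex set

$$Q=\big\{y:\ \nu_w^\top y+\tau\sqrt w\,\|y\|\le D\ \text{ for all }w\in[a,b]\big\}.$$

Suppose that $G(x)\ge\Phi(q(\tau))$. Then $F_{w_0}(y)\ge\Phi(q(\tau))$ for some $w_0\in[a,b]$. Whether or not $y=0$, this is equivalent to the first inequality below. For every $w\in[a,b]$,

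$$D\ \ge\ \nu_{w_0}^\top y+q(\tau)\sqrt{w_0}\,\|y\|\ \ge\ \nu_w^\top y+\big(q(\tau)\sqrt a-c(b-a)\big)\|y\|\ =\ \nu_w^\top y+\tau\sqrt b\,\|y\|.$$

As $b\ge w$, it follows that $y\in Q$. $\square$

We can now prove the existence theorem.

**Theorem 1.** *Consider the CCG of Section 2.1, with non-empty feasible sets, and let Assumptions 1 and 2 hold. Then each $S^i_{\alpha_i}$ is convex and compact, and the game has a Nash equilibrium. In particular, by (2), the level condition holds for every $\alpha\in(\alpha_1^*,1]\times\dots\times(\alpha_n^*,1]$.*

*Proof.* Fix $i$, and let $G_k(x)=\mathbb P\big((V^{i,k})^\top x\le D^{i,k}\big)$. By independence, the chance constraint reads $\prod_kG_k(x)\ge\alpha_i$.

Let $x,z\in S^i_{\alpha_i}$ and $\theta\in(0,1)$. All factors are at most $1$, so $G_k(x)\ge\bar\alpha_i$ and $G_k(z)\ge\bar\alpha_i$ for every $k$. By Lemma 2, each $G_k$ is concave on the segment $[x,z]$. The weighted arithmetic-geometric mean inequality then gives

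$$\prod_kG_k\big(\theta x+(1-\theta)z\big)\ \ge\ \prod_kG_k(x)^\theta\,G_k(z)^{1-\theta}\ \ge\ \alpha_i.$$

Hence $S^i_{\alpha_i}$ is convex.

If $x_j\to x$, then $\limsup_j\mathbf 1\{V^ix_j\le D^i\}\le\mathbf 1\{V^ix\le D^i\}$. By the reverse Fatou lemma, $S^i_{\alpha_i}$ is a closed subset of $S^i$, so it is compact. Proposition 1 now provides an equilibrium. $\square$

The proof is complete. Two remarks on the hypotheses follow.

**Remark 1.** The constant $2$ in Lemma 1 cannot be lowered. For $d=1$, $\delta=1$, $m\le0$ and $y>0$, we have $g=1/y+|m|$ and

$$F''(y)=\varphi(g)\,y^{-3}\big(2-g(g-|m|)\big),$$

which is positive when $g(g-|m|)<2$. We do not claim that $\bar\alpha_i$ is the least level at which equilibria exist. For centred Gaussian rows, $\bar\alpha_i=\Phi(\sqrt2)\approx0.921$, whereas $\alpha_i^*=\Phi(\sqrt3)\approx0.958$.

**Remark 2.** Taken literally, the payoff assumption of (Nguyen et al., 2024) asks only that $\pi_i$ be continuous, concave in $x^i$ and of finite expectation. This does not guarantee an equilibrium. Let two players choose $y,z\in[0,1]$, let $\zeta$ be exponential with mean $1$, and put

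$$\pi_1=-y^2+2y\big(1-ze^{(1-z)\zeta}\big),\qquad \pi_2=-(y-z)^2.$$

These payoffs meet the three conditions. Give each player the constraint with $V^i=\sqrt W Z$, $W$ uniform on $(1,2)$, $D^i=5$ and $\alpha_i=\Phi(3)>\Phi(\sqrt6)=\alpha_i^*$. Every strategy is feasible, because $5/\sqrt2>3$.

Since $\mathbb E[ze^{(1-z)\zeta}]=\mathbf 1\{z>0\}$, we have $p_1=-y^2+2y\,\mathbf 1\{z=0\}$. Player 1 therefore answers $z=0$ with $y=1$, and $z>0$ with $y=0$. Player 2 always answers with $z=y$. No equilibrium exists, so the continuity of $p_i$ in Assumption 1 cannot be dropped.

## 4. Competition of two firms in a financial market

In the example of (Nguyen et al., 2024, Section 4), two firms invest in three portfolios of three assets each. Their payoffs are quadratic, and concave in their own investments. Each portfolio gives one constraint row, which acts on one block of the investment vector, and we take these rows to be independent. Lemma 2 applies to each block, so the proof of Theorem 1 carries over unchanged.

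The parameters of the rows are drawn from the ranges

$$\mu\in[-0.35,0]^3,\qquad \gamma\in[0,0.02]^3,\qquad \lambda\ge5,\qquad [a,b]\subset[0.9,1.1].$$

Substituting in (1) gives $c\le0.016$, $M\le0.303$, $\tau\le1.574$ and $q(\tau)<1.75$. Hence $\bar\alpha_i<\Phi(1.75)<0.96$. The level $0.96$, used there for one generated instance, thus yields an equilibrium for every instance in these ranges with non-empty feasible sets. By comparison, $\alpha_i^*\ge\Phi(\sqrt{11/3})>0.97$ as soon as one row has $a=0.9$ and $b=1.1$.

## 5. Conclusion

For independent normal mean-variance mixture rows with mixing variables bounded away from zero and infinity, convexity of the joint chance constraint at high levels reduces to one scalar inequality. For feasible games with compact convex strategy sets and continuous expected payoffs that are concave in each player's own strategy, this gives the existence theorem of (Nguyen et al., 2024) on a strictly larger range of probability levels.
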